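# An invariant-ball proof of strong convergence for mixed equilibrium problems, a general system of generalized equilibria and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the strong convergence of an iterative algorithm of Hu, Ceng and Song in a real Hilbert space. We show that every ball centered at the solution is eventually invariant under the steps of the algorithm, and convergence follows from the Lipschitz constants of these steps. The original theorem needs one correction: for two or more mixed equilibrium problems it is false as printed, because an averaging weight $\beta_{n,m}$ may tend to zero. Under its hypotheses, it is valid for a given choice of weights exactly when all of them have positive limits. We prove it under the weaker requirement $\alpha_n/\beta_{n,m}\to0$, where $\alpha_n$ is the step size, and without its four bounded variation conditions.

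**MSC:** 47H09; 47H10; 47J25

**Keywords:** mixed equilibrium problem; nonexpansive mapping; general system of generalized equilibria; invariant ball

## 1 Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We call $T:C\to C$ nonexpansive if it is $1$-Lipschitz, and we write $\operatorname{Fix}(T)$ for its set of fixed points.

For $F:C\times C\to\mathbb R$ and a convex lower semicontinuous $\varphi:C\to\mathbb R$, the mixed equilibrium problem [1] asks for a point of
$$\operatorname{MEP}(F,\varphi)=\{x\in C: F(x,y)+\varphi(y)-\varphi(x)\ge0,\ \forall y\in C\}.$$
We put $\operatorname{EP}(F)=\operatorname{MEP}(F,0)$. The usual conditions on $F$ are that, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

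These conditions pass from $F$ to $\tilde F(x,y)=F(x,y)+\varphi(y)-\varphi(x)$; for (A3), use the upper semicontinuity of $-\varphi$. Moreover, $\operatorname{MEP}(F,\varphi)=\operatorname{EP}(\tilde F)$.

The following classical result ensures that the algorithm below is defined. Apart from basic Hilbert space facts and Banach's contraction principle, it is the only result that we use without proof.

**Proposition 1.1** (see [2, 3]) *If $\Theta:C\times C\to\mathbb R$ satisfies* (A1)-(A4), *$x\in H$ and $r>0$, then there is $u\in C$ with*
$$\Theta(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

The point $u$ is unique (Lemma 2.1) and is denoted by $T_r^\Theta x$. By (1.1), $\operatorname{Fix}(T_r^\Theta)=\operatorname{EP}(\Theta)$.

A mapping $B:C\to H$ is $\eta$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. It is $\zeta$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2$ on $C$. Here $\eta,\zeta>0$.

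Given bifunctions $\Theta_i$ satisfying (A1)-(A4), mappings $B_i:C\to H$ and constants $\mu_i>0$, set
$$K_i=T_{\mu_i}^{\Theta_i}(I-\mu_iB_i)\quad(i=1,2),\qquad G=K_1K_2.\tag{1.2}$$
In this notation, the general system of generalized equilibria of Ceng and Yao [4] reads $x=K_1y$, $y=K_2x$. Solving it amounts to finding $x\in\operatorname{Fix}(G)$.

For nonexpansive $T_k:C\to C$ and $\lambda_k\in(0,1)$, $k\ge1$, the $W$-mappings [5] are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{1.3}$$

In 2000, Moudafi [6] proposed the viscosity method for selecting a fixed point of a nonexpansive mapping $T$. In 2001, Yamada [7] proposed the hybrid steepest descent method. Ceng, Ansari and Yao [8] later studied the projected combination
$$x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu B_3)Tx_n],$$
in which $f$ is Lipschitz and $B_3$ is Lipschitz and strongly monotone.

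In 2014, Hu, Ceng and Song [9] extended this scheme to
$$\begin{cases}z_n=\sum_{m=1}^N\beta_{n,m}T_{r_{n,m}}^{\tilde F_m}x_n,\\ y_n=\delta_nW_nGz_n+(1-\delta_n)z_n,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu B_3)W_nGy_n],\quad n\ge1.\end{cases}\tag{1.4}$$
Their Theorem 3.1 asserts strong convergence to the solution of the variational inequality (3.1) below over
$$\Omega=\bigcap_{k=1}^\infty\operatorname{Fix}(T_k)\cap\bigcap_{m=1}^N\operatorname{MEP}(F_m,\varphi)\cap\operatorname{Fix}(G).\tag{1.5}$$
Their data are as in our Theorem 3.1, with the further restrictions that $\sup_k\lambda_k<1$, that $\gamma l>0$, and that either $C$ is bounded or a coercivity condition holds. Their parameters satisfy, for each $m$:

- (a) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;
- (b) $\sum_{j=1}^N\beta_{n,j}=1$, $\sum_n|\beta_{n+1,m}-\beta_{n,m}|<\infty$;
- (c) $\delta_n\to0$, $\sum_n|\delta_{n+1}-\delta_n|<\infty$;
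- (d) $\liminf_nr_{n,m}>0$, $\sum_n|r_{n+1,m}-r_{n,m}|<\infty$.

Their proof bounds the orbit, shows that $x_{n+1}-x_n\to0$, and estimates several residuals. It then uses the limit mapping $W=\lim_nW_n$ and concludes with Xu's lemma on real sequences [10].

Another approach, due to Maingé [11], dispenses with variation conditions. It distinguishes two cases, according to whether the distance to the solution is eventually monotone. Aoyama and Kohsaka [12] gave an abstract theorem in this direction for sequences of quasinonexpansive mappings.

Very recently, Sulaver [13] treated a related viscosity scheme for one equilibrium problem, a system of two variational inequalities and $W$-mappings. That theorem does not cover (1.4), but its method is the simplest earlier one that we know for such schemes. It bounds the orbit, proves a weighted estimate for all the residuals, and derives a recursive inequality for the error. It then analyzes this inequality in the two cases just mentioned.

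This leads to two questions.

**Question 1** Can convergence be proved without estimating residuals along the orbit and without a case distinction?

**Question 2** Condition (b) allows a mixed equilibrium problem to receive vanishing weight. For which weights is [9, Theorem 3.1] true?

We answer both. For the first, we show under the hypotheses of Theorem 3.1 that each ball about the solution is mapped into itself by all sufficiently late steps of (1.4). The distance from $x_n$ to that ball then shrinks by an explicit factor at each step. This is the only estimate made on the orbit. We need no preliminary bound on $\{x_n\}$, no estimate of $x_{n+1}-x_n$, no limit mapping $W$, and neither Xu's nor Maingé's lemma.

For the second, the printed theorem is false when $N\ge2$ (Example 3.1), so it cannot be proved verbatim. The error is in the display preceding (3.24) in [9], where the factors $\beta_{n,m}$ are dropped. Corollary 3.1 shows that our theorem covers every choice of weights for which the printed theorem is valid.

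**Remark 1.1** The one-step inequalities used below are not new. Inequality (2.3) is the standard averagedness estimate for a forward-backward step. Its projection case and a form of (3.5) appear in [13, Lemma 2.2 and the proof of Theorem 3.1]. The principle behind Step 2, that a small loss of distance forces a small displacement, is the strong nonexpansiveness of Bruck and Reich [14]. The Lipschitz estimate in Step 1 goes back to [7]. Suzuki [15] and Aoyama and Kimura [16] used such estimates to compare two orbits. Our simplification is to compare the orbit with an invariant ball (Steps 3 and 4), an argument that we have not seen elsewhere.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. Bounded sequences in $C$ have subsequences converging weakly to points of $C$. The projection $P_C$ is nonexpansive, and $z=P_Cx$ is characterized by $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$. We also use the identity
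$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$
The next two lemmas are standard (compare [3, 17]). We include their proofs.

**Lemma 2.1** *Suppose that $\Theta$ satisfies* (A1)-(A4).

(i) *If $u$ and $u'$ solve* (1.1) *for $(x,r)$ and $(x',r')$, respectively, then*
$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},\,u-u'\Big\rangle\ge0.\tag{2.2}$$
*In particular, the solution of* (1.1) *is unique.*

(ii) *If $B:C\to H$ is $\zeta$-inverse strongly monotone, $0<r<2\zeta$ and $K=T_r^\Theta(I-rB)$, then*
$$\|Kx-Kx'\|^2+c\,\|(x-x')-(Kx-Kx')\|^2\le\|x-x'\|^2,\quad\forall x,x'\in C,\tag{2.3}$$
*with $c=1-r/(2\zeta)>0$. For $K=T_r^\Theta$ and any $r>0$,* (2.3) *holds with $c=1$.*

*Proof* (i) Test the inequality for $u$ at $y=u'$ and the inequality for $u'$ at $y=u$. Adding them and using (A2) gives (2.2). If $(x,r)=(x',r')$, then (2.2) says that $-\|u-u'\|^2\ge0$.

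(ii) Put $d=x-x'$, $e=Kx-Kx'$ and $g=Bx-Bx'$. By (2.2), $\langle d-rg-e,e\rangle\ge0$. Hence
$$\langle d-e,e\rangle\ge r\langle g,d\rangle-r\langle g,d-e\rangle\ge r\zeta\|g\|^2-r\|g\|\|d-e\|\ge-\frac r{4\zeta}\|d-e\|^2.$$
Insert this into $\|d\|^2=\|e\|^2+2\langle d-e,e\rangle+\|d-e\|^2$. For the last assertion, take $B=0$ and let $\zeta\to\infty$. □

**Lemma 2.2** *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If moreover $\xi_n\in C$, $\xi_n\rightharpoonup\omega$ and $T\xi_n-\xi_n\to0$, then $T\omega=\omega$.*

*Proof* Closedness follows from continuity. If $x$ lies on the segment between fixed points $p$ and $q$, then $\|Tx-p\|\le\|x-p\|$ and $\|Tx-q\|\le\|x-q\|$. The two balls so described meet only at $x$, so $Tx=x$.

For the second claim, we have $\|\xi_n-T\omega\|\le\|\xi_n-T\xi_n\|+\|\xi_n-\omega\|$, and $\{\xi_n\}$ is bounded. Therefore
$$\|\omega-T\omega\|^2=\lim_n\big(\|\xi_n-T\omega\|^2-\|\xi_n-\omega\|^2\big)\le0.\qquad\square$$

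## 3 Main result

We first prove the convergence theorem and then examine its condition on the weights.

**Theorem 3.1** *Let $F_1,\dots,F_N,\Theta_1,\Theta_2:C\times C\to\mathbb R$ satisfy* (A1)-(A4), *and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. For $i=1,2$, let $B_i:C\to H$ be $\zeta_i$-inverse strongly monotone and $\mu_i\in(0,2\zeta_i)$. For $k\ge1$, let $T_k:C\to C$ be nonexpansive and $\lambda_k\in(0,1)$. Let $f:H\to H$ be $l$-Lipschitz, and let $B_3:C\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone. Suppose that*
$$0<\mu<2\eta/\kappa^2,\qquad\gamma\ge0,\qquad\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},$$
*and that the set $\Omega$ in* (1.5) *is nonempty. Let $\alpha_n,\delta_n,\beta_{n,m}\in[0,1]$ and $r_{n,m}>0$ satisfy $\sum_{m=1}^N\beta_{n,m}=1$ and, for each $m$:*

- (C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (C2) *$\beta_{n,m}>0$ for large $n$, and $\alpha_n/\beta_{n,m}\to0$;*
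- (C3) *$\delta_n\to0$;*
- (C4) *$\liminf_nr_{n,m}>0$.*

*Then, for every $x_1\in H$, the sequence* (1.4) *converges in norm to the unique $x^*\in\Omega$ satisfying*
$$\langle(\gamma f-\mu B_3)x^*,z-x^*\rangle\le0,\quad\forall z\in\Omega.\tag{3.1}$$

*Proof* We may assume that $C$ has more than one point. Then $\eta\le\kappa$, so $\rho:=\tau-\gamma l$ lies in $(0,1]$. On $C$, define
$$J_{n,m}=T_{r_{n,m}}^{\tilde F_m},\qquad Z_n=\sum_{m=1}^N\beta_{n,m}J_{n,m},\qquad Y_n=\delta_nW_nG+(1-\delta_n)I,\qquad S_n=W_nGY_nZ_n,$$
$$Q_n=(1-\alpha_n)S_n+\alpha_n\big[\gamma f+(I-\mu B_3)S_n\big].$$
For $n\ge2$ we have $x_n\in C$ and $x_{n+1}=P_CQ_nx_n$.

**Step 1.** *The mapping $Q_n$ is $(1-\rho\alpha_n)$-Lipschitz, and* (3.1) *has a unique solution.*

By (2.3), $J_{n,m}$ and $G$ are nonexpansive self-mappings of $C$. Like the $T_k$, they fix every point of $\Omega$. These properties pass to compositions and convex combinations, hence to $U_{n,k}$, $Z_n$, $Y_n$ and $S_n$. Also,
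$$\|(I-\mu B_3)x-(I-\mu B_3)y\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
So $Q_n$ has Lipschitz constant $1-\alpha_n+\alpha_n(\gamma l+1-\tau)=1-\rho\alpha_n$.

By Lemma 2.2, $\Omega$ is closed and convex. The solutions of (3.1) are the fixed points of $P_\Omega(\gamma f+I-\mu B_3)$, which is a $(1-\rho)$-contraction of $\Omega$. So there is exactly one solution $x^*$.

For the rest of the proof, write $p=x^*$, fix $\varepsilon>0$, and put
$$D=\{x\in C:\|x-p\|\le\varepsilon\}.$$
Every nonexpansive self-mapping of $C$ that fixes $p$ maps $D$ into $D$.

**Step 2.** *Let $M>0$. Suppose that, along an infinite set of indices $n$, we have $\xi_n\in D$, $\xi_n\rightharpoonup\omega$ and $\|S_n\xi_n-p\|\ge\varepsilon-M\alpha_n$. Then $\omega\in\Omega$, and $S_n\xi_n\rightharpoonup\omega$ along these indices.*

Put $a_n=Z_n\xi_n$, $b_n=Y_na_n$ and $w_n=Gb_n$, so that $S_n\xi_n=W_nw_n$. Then
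$$\varepsilon-M\alpha_n\le\|W_nw_n-p\|\le\|w_n-p\|\le\|b_n-p\|\le\|a_n-p\|\le\varepsilon,\tag{3.2}$$
so all four norms tend to $\varepsilon$. We take the three kinds of constraints in turn.

First, (2.3), the convexity of $\|\cdot\|^2$ and (3.2) give
$$\sum_m\beta_{n,m}\|J_{n,m}\xi_n-\xi_n\|^2\le\varepsilon^2-\sum_m\beta_{n,m}\|J_{n,m}\xi_n-p\|^2\le\varepsilon^2-\|a_n-p\|^2\le2\varepsilon M\alpha_n.\tag{3.3}$$
By (C2), $J_{n,m}\xi_n-\xi_n\to0$ for each $m$. Apply (2.2) for $\tilde F_m$ to the pairs $(\xi_n,r_{n,m})$ and $(\omega,1)$. By (C4), the limit of this inequality is $-\|\omega-T_1^{\tilde F_m}\omega\|^2\ge0$. Hence $\omega\in\operatorname{MEP}(F_m,\varphi)$. Moreover, $a_n-\xi_n\to0$ and $\|b_n-a_n\|\le2\varepsilon\delta_n\to0$, so $b_n\rightharpoonup\omega$.

Second, put $e_n=K_2b_n-K_2p$ and $c_i=1-\mu_i/(2\zeta_i)>0$. Add (2.3) for $K_2$ at $b_n,p$ and (2.3) for $K_1$ at $K_2b_n,K_2p$. Since $K_1K_2p=p$, we get
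$$c_2\|(b_n-p)-e_n\|^2+c_1\|e_n-(w_n-p)\|^2\le\|b_n-p\|^2-\|w_n-p\|^2\to0.\tag{3.4}$$
Thus $Gb_n-b_n=w_n-b_n\to0$. So $w_n\rightharpoonup\omega$, and $G\omega=\omega$ by Lemma 2.2.

Third, put $d_{n,k}=\varepsilon^2-\|U_{n,k}w_n-p\|^2\ge0$. Apply (2.1) to (1.3), using $\|w_n-p\|\le\varepsilon$ and $\|T_kx-p\|\le\|x-p\|$. For $k\le n$, this gives
$$d_{n,k}\ge\lambda_kd_{n,k+1}+\lambda_k(1-\lambda_k)\|T_kU_{n,k+1}w_n-w_n\|^2.\tag{3.5}$$
By (3.2), $d_{n,1}\to0$. Induction on $k$ now shows that $d_{n,k}\to0$ and $T_kU_{n,k+1}w_n-w_n\to0$ for each fixed $k$. Multiplying the latter by $\lambda_k$ gives $U_{n,k}w_n-w_n\to0$ for each $k$. Lemma 2.2 therefore applies to $T_k$ and the points $U_{n,k+1}w_n\rightharpoonup\omega$, and it yields $T_k\omega=\omega$. Hence $\omega\in\Omega$. Finally, $S_n\xi_n=U_{n,1}w_n\rightharpoonup\omega$.

**Step 3.** *For all large $n$, $P_CQ_n$ maps $D$ into $D$.*

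Suppose not. Since $P_C$ is nonexpansive and fixes $p$, for infinitely many $n$ there is $\xi_n\in D$ such that $q_n=Q_n\xi_n$ satisfies $\|q_n-p\|>\varepsilon$. Passing to a subsequence, assume that $\xi_n\rightharpoonup\omega$. Since $f$ and $B_3$ are bounded on $D$, there is $M>0$ with
$$\|q_n-S_n\xi_n\|=\alpha_n\|\gamma f(\xi_n)-\mu B_3S_n\xi_n\|\le M\alpha_n.$$
So Step 2 applies, and $q_n\rightharpoonup\omega\in\Omega$.

Put $v=(\gamma f-\mu B_3)p$. Then $Q_np=p+\alpha_nv$, and $\|q_n-Q_np\|\le(1-\rho\alpha_n)\varepsilon$ by Step 1. Consequently,
$$\begin{aligned}\alpha_n\langle v,q_n-p\rangle&=\|q_n-p\|^2-\langle q_n-Q_np,q_n-p\rangle\\&\ge\|q_n-p\|\big(\|q_n-p\|-(1-\rho\alpha_n)\varepsilon\big)>\alpha_n\rho\varepsilon^2.\end{aligned}$$
The strict inequality forces $\alpha_n>0$. Dividing by $\alpha_n$ and taking the limit gives $\langle v,\omega-p\rangle\ge\rho\varepsilon^2>0$, contrary to (3.1).

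**Step 4.** *The sequence $\{x_n\}$ converges to $p$.*

For large $n$, the mapping $P_CQ_n$ is $(1-\rho\alpha_n)$-Lipschitz and maps $D$ into $D$. Therefore
$$\operatorname{dist}(x_{n+1},D)\le\inf_{\xi\in D}\|P_CQ_nx_n-P_CQ_n\xi\|\le(1-\rho\alpha_n)\operatorname{dist}(x_n,D).$$
Since $1-\rho\alpha_n\le e^{-\rho\alpha_n}$ and $\sum_n\alpha_n=\infty$, we get $\operatorname{dist}(x_n,D)\to0$. Thus $\limsup_n\|x_n-p\|\le\varepsilon$, and $\varepsilon>0$ was arbitrary. □

The next example shows that (C2) cannot be omitted, or even relaxed to boundedness of $\alpha_n/\beta_{n,m}$. A similar scalar recursion is used in [13, Proposition 4.7] for degenerating weights inside a $W$-mapping.

**Example 3.1** Suppose that $\beta_{n,j}\le\alpha_n$ for some $j$ and all $n$. Take $H=\mathbb R$, $C=[0,1]$, $F_j(x,y)=y-x$, and $F_m=0$ for $m\ne j$. Let $\varphi,\Theta_1,\Theta_2,B_1,B_2$ be zero, and let
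$$T_k=B_3=I,\qquad f(x)=\frac{1+x}2,\qquad l=\lambda_k=\frac12,\qquad\delta_n=0,$$
$$\gamma=\mu=\kappa=\eta=\mu_i=\zeta_i=r_{n,m}=1.$$
Then $\tau=1$, $\Omega=\{0\}$, and these data meet all the requirements of [9, Theorem 3.1]. On $C$ we have $J_{n,j}=0$, while $G$, $W_n$ and the other $J_{n,m}$ are the identity. With $x_1=1$, the algorithm becomes
$$x_{n+1}=\alpha_n\frac{1+x_n}2+(1-\alpha_n)(1-\beta_{n,j})x_n.$$
If $x_n\ge\frac14$, then $x_{n+1}\ge\frac12\alpha_n+\frac14(1-\alpha_n)^2\ge\frac14$. So $x_n\ge\frac14$ for all $n$, although $x^*=0$.

For instance, let $N\ge2$ and $\alpha_n=\beta_{n,j}=1/(n+1)$, and divide the remaining weight equally. Then (a)-(d) hold and every weight is positive, but the conclusion of [9, Theorem 3.1] fails.

Combining the theorem and the example, we can answer Question 2.

**Corollary 3.1** *Fix weights $\beta_{n,m}\in[0,1]$ satisfying* (b), *so that the limits $\beta_m=\lim_n\beta_{n,m}$ exist. The conclusion of* [9, Theorem 3.1] *holds for all choices of the other data and parameters allowed there if and only if $\beta_m>0$ for every $m$.*

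*Proof* If all $\beta_m>0$, then (a)-(d) imply (C1)-(C4), and Theorem 3.1 applies. If $\beta_j=0$, put $\alpha_n=\max\{\beta_{n,j},1/n\}$. This sequence lies in $[0,1]$, tends to zero and is not summable. It has bounded variation, being the maximum of two sequences of bounded variation. So (a) holds, and Example 3.1 shows that the conclusion fails. □

For $N=1$ the only weight equals $1$, so (C2) follows from (C1). This gives the following result, which contains [9, Corollary 3.2] as printed.

**Corollary 3.2** *Take the data of Theorem* 3.1 *with $N=1$, and assume* (C1), (C3) *and* (C4). *Then, for every $x_1\in H$, the sequence* (1.4) *converges in norm to the unique solution $x^*\in\Omega$ of* (3.1).

The special cases $T_k\equiv I$, $\varphi\equiv0$ and $\Theta_1\equiv\Theta_2\equiv0$ of Theorem 3.1 give Corollaries 3.1, 3.3 and 3.4 of [9], respectively, each with (C2) added.
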